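# Every Ratio Weighted Wirtinger Flow with the Correct Sign Has a Benign Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

The tanh Wirtinger flows of Luo and Zhang, like several other phase retrieval methods, weight each measurement by a function of the ratio between its predicted and observed amplitudes. We ask which weight functions create spurious local minima. Under mild regularity conditions, the answer depends only on a sign. If the flow raises amplitudes that are too small and lowers those that are too large, then with $O(n)$ Gaussian measurements its loss has no spurious local minima and all its saddles are strict. No convexity or monotonicity is needed. The result covers real and complex signals. It also covers rank-$r$ matrices with condition number $\kappa$, using $\mathrm{poly}(r,\kappa)\,n$ rank-one measurements and no overparametrization. For vectors, every such flow reaches accuracy $\varepsilon$ from a random start in $O(\log(n/\varepsilon))$ iterations. Spurious minima can appear if the weights also depend on the observed amplitude.

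## 1 Introduction

Phase retrieval is the recovery of a vector $x$ from amplitudes
$$y_i=|x^*a_i|,\qquad i=1,\dots,m.$$
For Gaussian vectors $a_i$, it is solved by spectral initialization followed by Wirtinger flow [1] or its truncated version [2]. Later methods use smooth weights. Examples are reweighted amplitude flow (RAF) [3], perturbed amplitude flow (PAF) [4], and the tanh flows of Luo and Zhang [5].

Luo and Zhang build four flows by composing and multiplying functions of one statistic, which is equivalent to the ratio $|z^*a_i|/y_i$. They analyze one of the four on part of a ball around $x$, using numerical bounds for the expected curvature. Their best performing flow and the complex case are left open. Their construction offers an arbitrary function of one variable to tune, so it is natural to ask which choices of this function are safe.

The global results with $O(n)$ measurements that we know at the exact rank treat particular losses and real vectors. The quartic loss is benign with $O(n\log^3n)$ measurements [6], later improved to $O(n\log n)$ [7]. Linear sample size was obtained for a truncated loss [8] and for several smoothed losses [9, 10]. The closest result is that of Cai, Huang, Li and Wang [9], who treat one family of ratio losses by explicit integral estimates.

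McRae [11] studies general losses that are convex in the intensity, with statistical guarantees that use overparametrization. The tanh losses are not convex in the intensity. For low-rank matrices, convergence after spectral initialization is proved in [12]. Convergence from a random start in logarithmic time is known for the quartic loss with $n\,\mathrm{polylog}(n)$ measurements [13]. It is also known for a truncated quadratic model with $O(n)$ measurements and small initialization [14].

This paper makes three contributions.

1. We prove that every regular ratio weighted flow with the correct sign has a benign landscape, over both fields and at every rank (Theorem 6). This includes RAF, PAF and the tanh flows.
2. For vectors, we prove that all these flows converge from a random start in logarithmic time with $O(n)$ measurements (Theorem 8).
3. We show that neither the sign condition nor the dependence on the ratio alone can be dropped (Proposition 2).

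Section 2 defines the flows, and Section 3 gives examples and counterexamples. Section 4 contains the analysis, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Ratio Weighted Wirtinger Flow

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, with real dimension $\nu=1$ or $2$. Sums over $\iota$ run over $\{1\}$ or $\{1,\mathrm i\}$, respectively. Gradients and Hessians refer to the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$, whose norm is $\|\cdot\|$. The norm of a Hessian is its operator norm.

The signal $X\in\mathbb K^{n\times r}$ has rank $r$ and condition number $\kappa$. By scaling, we take $\|X\|_{\rm op}=1$. The vectors $a_i\in\mathbb K^n$ are independent, with independent $\mathcal N(0,1)$ real coordinates, and $y_i=\|X^*a_i\|$. We write
$$\operatorname{dist}(Z,X)=\min_{O^*O=I_r}\|Z-XO\|.$$

A *profile* is a function $\psi:[0,\infty)\to\mathbb R$. Put $\ell(t)=\int_0^t\psi$ and $\phi(t)=\psi(t)/t$, with $\phi(0)=\psi'(0)$. The associated loss and gradient are
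$$L(Z)=\frac1m\sum_{i=1}^m y_i^2\,\ell(t_i),\qquad \nabla L(Z)=\frac1m\sum_{i=1}^m\phi(t_i)\,a_ia_i^*Z,\qquad t_i=\frac{\|Z^*a_i\|}{y_i}, \tag{1}$$
where $Z\in\mathbb K^{n\times r}$. The expected loss is $F=\mathbb EL$.

**Definition 1.** A profile is *admissible* if it satisfies the following conditions.

- **(A1) Smoothness.** $\psi(0)=0$, and $\psi'$ is bounded and Lipschitz.
- **(A2) Correct sign.** $\psi<0$ on $(0,1)$ and $\psi>0$ on $(1,\infty)$.
- **(A3) Nondegeneracy.** $\psi'(1)>0$, $\ \limsup_{t\downarrow0}\psi'(t)/t<0$, and $\liminf_{t\to\infty}\psi(t)/t>0$.

An admissible profile may oscillate, and it may have $\psi'(0)=0$, as the tanh profiles do.

Throughout, $C$ and $1/c$ denote positive quantities bounded by $C_\psi(r\kappa)^p$, where $C_\psi$ depends only on $\psi$ and $p$ is absolute. Their values may change between occurrences. Admissibility and continuity give, for all $t\ge0$,
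$$|\psi(t)|\ge c\min(t,1)^2|t-1|,\qquad t\psi(t)\ge ct^2-C,\qquad \max(\psi'(t),\phi(t))\le-ct+Ct^2. \tag{2}$$

For one measurement, write $f=Z^*a$, $y=\|X^*a\|$ and $t=\|f\|/y$. As a function of $f$, the term $y^2\ell(t)$ has gradient $\phi(t)f$ and Hessian
$$H[v,v]=\phi(t)\|v\|^2+(\psi'(t)-\phi(t))\frac{\langle f,v\rangle^2}{\|f\|^2}. \tag{3}$$
Its eigenvalues belong to $\{\psi'(t),\phi(t)\}$. Since $\phi(t)=\int_0^1\psi'(st)\,ds$, both $\phi$ and $\psi'-\phi$ are Lipschitz, and the latter vanishes at $0$. Hence
$$\|H\|\le\sup|\psi'|,\qquad \|H(f,y)-H(f',y)\|\le C\|f-f'\|/y. \tag{4}$$
In particular, $L$ and $F$ are $C^2$, and $\nabla^2F[V,V']=\mathbb E\,H[V^*a,V'^*a]$.

The role of the ratio is easiest to see for real vectors. There $F$ depends only on $\alpha=x^Tz$ and $b=\|z-\alpha x\|$. Lemma 9 shows that, for every profile,
$$F_{\alpha\alpha}+F_{bb}=\frac2b\,F_b.$$
This is an equation of Weinstein type [15]. It forces the Hessian to have trace zero at each critical point off the signal line. Our main task is to show that the sign condition prevents the Hessian from vanishing, and to do so at every rank.

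> **Algorithm 1: Randomly initialized ratio weighted flow ($r=1$)**
>
> **Input:** data $(a_i,y_i)$, profile $\psi$, step size $\mu$.
>
> **Initialization:** set $\hat s^2=\frac1{\nu m}\sum_iy_i^2$ and $z_0=\hat s\,g/\sqrt{\nu n}$, where $g$ is an independent copy of $a_1$.
>
> **Refinement:** iterate $z_{k+1}=z_k-\mu\nabla L(z_k)$.

## 3 Examples and Counterexamples

Up to a constant factor, the flows of [3, 4, 5] have the following profiles. Here $w,\beta>0$ and $w'\ge1/2$, and the time-dependent coefficients of [5] are held fixed.

| Flow | $\psi(t)$ |
|---|---|
| TanhWFQ | $t-\tanh\dfrac{t}{(1-t)^2}$ |
| TanhWFL | $t-\tanh\dfrac{\min(t,1)}{\lvert1-t\rvert}$ |
| RTanhWF | $(t-1)\tanh(wt^2)$ |
| RTanhWFL | $\Big(t-\tanh\big(\tfrac{w'}{\lvert1-t\rvert}+w'\beta\big)\Big)\tanh(wt^2)$ |
| RAF | $t(t-1)/(t+\beta)$ |
| PAF | $t-t\sqrt{(1+\beta)/(t^2+\beta)}$ |

All six are admissible. The hyperbolic tangents with a singular argument extend smoothly to $t=1$, with value $1$ and vanishing derivatives. The four tanh profiles have the form $-ct^2+O(t^3)$ at $0$, and the last two have $\psi'(0)<0$. The sign conditions that are not immediate follow from
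$$\operatorname{artanh}t<\frac t{1-t^2}<\frac1{2(1-t)},\qquad 0<t<1.$$
The profile of [9] has a jump in its derivative, so it needs smoothing to satisfy (A1).

**Proposition 2.**

(a) Suppose $\psi$ satisfies (A1) and (A3), but $(t-1)\psi(t)<0$ for some $t$. Then, almost surely and for every $m$, the loss has a local minimizer $sX$ with $s>0$ and $s\ne1$.

(b) Let $\mathbb K=\mathbb R$, $r=1$ and $n\ge2$. There are admissible profiles $\psi_1,\psi_2$ with the following property. Use $\psi_1$ in (1) when $y_i\le1$, and $\psi_2$ otherwise. If $m\ge Cn$, then with probability at least $1-e^{-cm}$ this loss has a local minimizer other than $\pm x$.

The proof is in Appendix E. Part (a) applies to the beginning of the RTanhWFL schedule in [5], where $w'\approx0.1$, $\beta=1/4$ and $\psi(1/2)>0$. In part (b), every measurement pulls in the correct direction, yet a spurious minimum exists.

## 4 Convergence Analysis of Ratio Weighted Flows

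Fix an admissible profile. The main step locates the approximate second-order critical points of the expected loss.

**Proposition 3.** Let $R\ge1$ and $0<\eta\le1$. If $\|Z\|\le R$, $\|\nabla F(Z)\|\le\eta$ and $\nabla^2F(Z)\succeq-\eta I$, then
$$\|Z\|^2\,\|ZZ^*-XX^*\|^2\le CR^p\eta^{1/80}.$$

The next proposition describes the neighborhood of the solution.

**Proposition 4.** For all $Z,Z'$,
$$\|ZZ^*-XX^*\|\ge c\operatorname{dist}(Z,X),\qquad \|\nabla^2F(Z)-\nabla^2F(Z')\|\le C\|Z-Z'\|^{1/4}.$$
Moreover, $\nabla^2F(X)[W,W]\ge c\|W\|^2$ whenever $X^*W$ is Hermitian.

We pass to finite samples by uniform convergence, following the strategy of Mei, Bai and Montanari [16].

**Proposition 5.** Let $R\ge1$, $0<\epsilon\le1/2$ and $m\ge C\epsilon^{-4}\log(R/\epsilon)\,n$. With probability at least $1-e^{-c\epsilon^4m}$, the following hold.

(a) $\|\frac1m\sum_ia_ia_i^*-\nu I\|_{\rm op}\le1/2$.

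(b) $\frac1m\sum_iy_i\|Z^*a_i\|\ge c\|Z\|$ for every $Z$.

(c) On the ball $\|Z\|\le R$, we have $\|\nabla^2L-\nabla^2F\|\le\epsilon$, $\ \|\nabla L-\nabla F\|\le\epsilon R$ and $|L-F|\le\epsilon R^2$.

These propositions are proved in Appendices A, B and C. By (4) and (a), the Hessians of $L$ and $F$ are bounded everywhere by $\Lambda=3\sup|\psi'|$.

**Theorem 6.** There are $\rho,\mu_0\ge c$ such that, if $m\ge Cn$, the following holds with probability at least $1-e^{-cm}$. Every $Z\ne0$ satisfies at least one of

1. $\|\nabla L(Z)\|\ge c$;
2. $\lambda_{\min}(\nabla^2L(Z))\le-c\min(\|Z\|,1)$;
3. $\operatorname{dist}(Z,X)\le\rho$.

In the third region, every step size $0<\mu\le\mu_0$ gives
$$\operatorname{dist}^2(Z-\mu\nabla L(Z),X)\le(1-c\mu)\operatorname{dist}^2(Z,X). \tag{5}$$
The origin is a strict local maximizer. Consequently, the local minimizers are exactly the solutions $XO$, and every other nonzero critical point has a direction of strictly negative curvature.

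**Proof.** Work on the event of Proposition 5, with $R$ and $\epsilon$ chosen below.

*Large $Z$.* By (2) and (a),
$$\langle\nabla L(Z),Z\rangle=\frac1m\sum_iy_i^2t_i\psi(t_i)\ge c\|Z\|^2-C.$$
Fix $R$ with $\sqrt r+1\le R\le C$ such that $\|\nabla L(Z)\|\ge1$ whenever $\|Z\|\ge R$.

*Small $Z$.* By (2), (3), (a) and (b),
$$\nabla^2L(Z)[X,X]\le\frac1m\sum_iy_i^2(-ct_i+Ct_i^2)\le-c\|Z\|+C\|Z\|^2.$$
Thus the second alternative holds for $\|Z\|\le\rho_0$, for some $\rho_0\ge c$. For sufficiently small $Z\ne0$, all $t_i$ are below $1$ and some are positive. Hence $L(Z)<0=L(0)$.

*Near a solution.* Both losses are invariant under $Z\mapsto ZO$. We may therefore assume that $X$ is a nearest solution and that $X^*Z\succeq0$. Put $W=Z-X$. By Proposition 4 and (c), there is $\rho\in[c,1]$ such that, for $\epsilon\le c$,
$$\nabla^2L(X+sW)[W,W]\ge c\|W\|^2\qquad(0\le s\le1,\ \|W\|\le\rho).$$
Since $\nabla L(X)=0$, integration gives $\langle\nabla L(Z),W\rangle\ge c\|W\|^2$. Also $\|\nabla L(Z)\|\le\Lambda\|W\|$. Expanding $\|W-\mu\nabla L(Z)\|^2$ proves (5). We take $\mu_0\le1/(2\Lambda)$.

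*The remaining region.* Suppose $\rho_0\le\|Z\|\le R$ and $\operatorname{dist}(Z,X)\ge\rho$. Propositions 3 and 4 give $\eta\ge c$ such that either $\|\nabla F(Z)\|>\eta$ or $\lambda_{\min}(\nabla^2F(Z))<-\eta$. Taking $\epsilon\le\eta/(2R)$ transfers this to $L$, with $\eta/2$ in place of $\eta$.

All the requirements on $\epsilon$ can be met with $\epsilon\ge c$. Finally, the solutions minimize $L$ because $\ell$ is minimized at $1$. ∎

### 4.1 Random initialization

Let $r=1$ and $n\ge2$. Write $z_\perp=z-x(x^*z)$, and let $h(b)=F(be)$ for any unit vector $e$ with $x^*e=0$. All admissible profiles give the same arrangement of critical points.

**Proposition 7.** There are $b_*,\lambda>0$, independent of $n$, such that $h'<0$ on $(0,b_*)$ and $h'>0$ on $(b_*,\infty)$. The critical points of $F$ are the origin, the solutions, and the sphere
$$\mathcal S=\{z:x^*z=0,\ \|z\|=b_*\}.$$
At $z\in\mathcal S$, the Hessian equals $-\lambda$ on $\mathbb Kx$, equals $\nu\lambda$ on $\mathbb Rz$, and vanishes on the orthogonal complement of these subspaces.

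**Theorem 8.** Fix $0<\mu\le\mu_0$, and allow the constants to depend on $\mu$. If $m\ge Cn$, then with probability at least $1-e^{-cm}$ the data have the following property. For each $\zeta\in(0,1)$, with probability at least $1-\zeta-Ce^{-cn}$ over the initialization, Algorithm 1 satisfies
$$\operatorname{dist}(z_k,x)\le(1-c)^{k-T}\qquad\text{for all }k\ge T:=C\log(n/\zeta).$$

Both statements are proved in Appendix D. The iterates first approach $\mathcal S$. We bound their escape time with the two-point coupling of Jin et al. [17], applied to the initial point so that no perturbation is needed.

## 5 Concluding Remarks

Among regular ratio weights, the sign of the profile decides whether the landscape is benign for large $m/n$. Other features of the profile affect only the constants. In particular, admissible tanh flows for vectors need no spectral initialization in this regime.

Our constants are not optimized, and we prove nothing about the range $m<2n$ explored numerically in [5]. We also do not treat momentum or time-dependent weights. It remains to determine whether $O(nr)$ measurements suffice for every admissible profile at bounded condition number.

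## Appendix A. Proof of Proposition 3: the strict saddle condition

In this appendix, constants may also depend polynomially on $R$. Assume $Z\ne0$, and put
$$\Delta=ZZ^*-XX^*,\qquad q_B(a)=\operatorname{Re}(a^*Ba),\qquad \mathcal M(B,B')=\mathbb E[\phi(t)\,q_B\,q_{B'}].$$
Since $q_\Delta=y^2(t^2-1)$, the sign condition gives $\phi\,q_\Delta\ge0$ pointwise. We will find a nonnegative multiplier whose expected product with $\phi\,q_\Delta$ is small.

### A.1 A lower bound

The Carbery–Wright inequality [18] states that a nonzero polynomial $q$ of degree at most two in standard Gaussian variables satisfies
$$\mathbb P\big(|q|\le s(\mathbb Eq^2)^{1/2}\big)\le C_0\sqrt s,$$
where $C_0$ is absolute. For Hermitian $B$, we have $\mathbb Eq_B^2\ge\operatorname{Var}q_B=2\nu\|B\|^2$.

Let $P\succeq0$. By these facts and Markov's inequality, with probability at least $1/2$ we have simultaneously
$$|q_\Delta|\ge c\|\Delta\|,\qquad q_P\ge c\|P\|,\qquad \|f\|^2=q_{ZZ^*}\ge c\|Z\|^2,\qquad \|f\|+y\le C.$$
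The first bound in (2) gives $\phi\,q_\Delta\ge c\|f\|q_\Delta^2/(\|f\|+y)^3$. Therefore
$$\mathcal M(P,\Delta)\ge c\|Z\|\|\Delta\|^2\|P\|,\qquad \mathbb E[\phi\,q_\Delta]\ge c\|Z\|\|\Delta\|^2. \tag{6}$$

### A.2 Three identities

The next lemma combines homogeneity with integration by parts in the directions orthogonal to the signal. A related comparison of radial and normal variations appears for shallow networks in [19].

**Lemma 9.** Let $D=\nu n$. Suppose $X^*B=0$, let $e$ be a unit vector with $X^*e=0$, and put $w=Z^*e$. For every $V\in\mathbb K^{n\times r}$ and every real orthonormal basis $v_1,\dots,v_D$ of $\mathbb K^n$,
$$\mathcal M(I,ZV^*)=(D+2)\langle\nabla F,V\rangle, \tag{7}$$
$$\mathcal M(B,ZV^*)=\nabla^2F[B^*Z,V]+\langle\nabla F,\ B^*V+\nu(\operatorname{Re}\operatorname{tr}B)V\rangle, \tag{8}$$
$$\sum_{j=1}^D\nabla^2F[v_jw^*,v_jw^*]=D\langle\nabla F,ew^*\rangle. \tag{9}$$

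**Proof.** The length and direction of $a$ are independent. Hence $\mathbb E[\|a\|^2g]=(D+k)\mathbb Eg$ when $g$ is positively homogeneous of degree $k$. Take
$$g=\phi\,q_{ZV^*}=\langle\phi f,V^*a\rangle.$$
This function has degree two and mean $\langle\nabla F,V\rangle$, which proves (7).

The vector field $a\mapsto Ba$ leaves $X^*a$ unchanged and has divergence $\nu\operatorname{Re}\operatorname{tr}B$. The derivative of $g$ along it is
$$H[Z^*Ba,V^*a]+\langle\phi f,V^*Ba\rangle.$$
For fixed $X^*a\ne0$, the function $g$ is $C^1$ in the remaining coordinates, with polynomial growth by (4). Gaussian integration by parts in those coordinates gives (8).

For (9), the trace does not depend on the basis. Computing it with the coordinate vectors multiplied by $\iota$ gives
$$\sum_jH[w\,v_j^*a,\ w\,v_j^*a]=\|a\|^2\sum_\iota H[\iota w,\iota w].$$
Since $H$ has degree zero, the expectation is $D\sum_\iota\mathbb EH[\iota w,\iota w]$. Now $H[\iota w,\iota w]$ is the derivative of $\langle\phi f,\iota w\rangle$ along $\iota e$. Integration by parts gives
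$$\sum_\iota\mathbb EH[\iota w,\iota w]=\sum_\iota\mathbb E[\langle\iota e,a\rangle\langle\phi f,\iota w\rangle]=\mathbb E\langle\phi f,w\,e^*a\rangle=\langle\nabla F,ew^*\rangle.\qquad∎$$

Restrict $F$ to matrices whose columns lie in the span of the columns of $X$ and $Z$. The hypotheses of Proposition 3 are preserved, and the projection of $a$ onto this span is standard Gaussian. We may therefore assume $n\le2r$.

The form $\mathcal B=\nabla^2F+\eta I$ is positive semidefinite and has norm at most $C$. By (9), the form $v\mapsto\mathcal B[vw^*,vw^*]$ has trace at most $C\eta$. It is thus bounded by $C\eta\|v\|^2$. The Cauchy–Schwarz inequality for $\mathcal B$ gives
$$|\nabla^2F[vw^*,V]|\le C\sqrt\eta\,\|v\|\|V\|.$$
If $X^*B=0$, then $B^*Z=\sum_e(B^*e)(Z^*e)^*$, where $e$ runs over an orthonormal basis of $\ker X^*$ over $\mathbb K$. Combining this with (7) and (8), we obtain
$$|\mathcal M(sI+B,ZV^*)|\le C\sqrt\eta\,(|s|+\|B\|)\|V\|\qquad(s\in\mathbb R,\ X^*B=0). \tag{10}$$

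### A.3 Choice of the multiplier

Let the columns of $U\in\mathbb K^{n\times r}$ be an orthonormal basis of the range of $X$. Put $S=U^*Z$ and $\theta=\eta^{1/20}$, so that $\sqrt\eta=\theta^{10}$.

*Case 1: $\sigma_{\min}(S)\ge\theta^3$.* Set $T=ZS^{-1}U^*$ and $P=TT^*$. Then $U^*T=U^*$, so $X^*(I-T)=0$ and $\|P\|\ge1$. The matrix $B=(T-I)(T^*+I)$ satisfies $X^*B=0$. Also $q_P=q_{I+B}$, because $q_{T-T^*}=0$. Splitting $\Delta=T\Delta+(I-T)\Delta$ gives
$$\mathcal M(P,\Delta)=\mathcal M(I+B,\,T\Delta)+\mathcal M((I-T)\Delta,\,P).$$
Here $T\Delta=ZV_1^*$ and $P=ZV_2^*$, with
$$\|V_1\|,\ \|(I-T)\Delta\|\le C\theta^{-3},\qquad \|V_2\|,\ \|B\|\le C\theta^{-6}.$$
By (10), each term is at most $C\theta^{10}\theta^{-9}$. Hence (6) gives $\|Z\|\|\Delta\|^2\le C\theta$.

In the other two cases, choose a unit vector $d$ with $\|Sd\|<\theta^3$. Put $u=Zd-USd$, so that $X^*u=0$.

*Case 2: $\|u\|\ge\theta$.* For every unit vector $v$,
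$$q_{uu^*}\,q_{vv^*}=\sum_\iota q_{u(\iota v)^*}^2.$$
In one factor of each square, substitute $u=Zd-USd$. The term containing $Zd$ is controlled by (10). The other term is controlled by $|\mathcal M(B,B')|\le C\|B\|\|B'\|$. Thus
$$|\mathcal M(uu^*,vv^*)|\le C(\theta^{10}+\theta^3).$$
Diagonalizing $\Delta$ gives $\mathcal M(uu^*,\Delta)\le C\theta^3$. Since $\|uu^*\|\ge\theta^2$, (6) again gives $\|Z\|\|\Delta\|^2\le C\theta$.

*Case 3: $\|u\|<\theta$.* Now $\|Zd\|\le2\theta$. Test the Hessian on $x_jd^*$ for each column $x_j$ of $X$, and sum. By (3),
$$-\eta\|X\|^2\le\mathbb E[\phi y^2]+C\,\mathbb E\big[y^2|d^*f|^2/\|f\|^2\big].$$
Since $|d^*f|/\|f\|\le1$, we may replace its square by its fourth root. We have $\|f\|\ge\|Z\|_{\rm op}|N|$ for a standard normal variable $N$, and $\mathbb E|N|^{-1/2}<\infty$. Hölder's inequality therefore bounds the last expectation by $C(\theta/\|Z\|)^{1/4}$.

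Also $\mathbb E[\phi\|f\|^2]=\langle\nabla F,Z\rangle\le\eta R$. Subtracting gives $\mathbb E[\phi\,q_\Delta]\le C(\theta/\|Z\|)^{1/4}$, and (6) gives the same bound for $\|Z\|\|\Delta\|^2$.

In all three cases, $\|Z\|^2\|\Delta\|^2\le C\theta^{1/4}=C\eta^{1/80}$. ∎

## Appendix B. Proof of Proposition 4: the local curvature condition

We use a standard identity. If $Y^*W$ is Hermitian, then
$$\|YW^*+WY^*\|^2=2\|YW^*\|^2+2\|Y^*W\|^2\ge2\sigma_{\min}(Y)^2\|W\|^2. \tag{11}$$
For the first claim, rotate $Z$ so that $X^*Z\succeq0$. Apply (11) with $W=Z-X$ and $Y=(Z+X)/2$. Then $YW^*+WY^*=ZZ^*-XX^*$ and $4Y^*Y\succeq X^*X$, which proves the claim.

For the second claim, (4) gives $\|H(f,y)-H(f',y)\|\le C(\|f-f'\|/y)^{1/4}$. Apply Hölder's inequality, using $y\ge|N|$ for a standard normal variable $N$.

Finally, $t=1$ at $Z=X$, so
$$\nabla^2F(X)[W,W]=\frac{\psi'(1)}4\,\mathbb E\frac{q_{XW^*+WX^*}^2}{y^2}.$$
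By the Carbery–Wright and Markov inequalities, this is at least $c\|XW^*+WX^*\|^2$. Apply (11) with $Y=X$. ∎

## Appendix C. Proof of Proposition 5: the concentration property

Fix $0<\delta\le1/2$. For $\|V\|=1$, let $v=V^*a$, and let $\bar v$ be its projection onto the ball of radius $\delta^{-1/2}$. Define
$$g_{Z,V}=\mathbf 1\{y\ge\delta^2\}\,H[\bar v,\bar v],\qquad k_V=\mathbf 1\{y\ge\delta^2\}\,\|\bar v\|^2.$$
Both are bounded by $C/\delta$. Since $\bar v$ is a multiple of $v$ by a number in $[0,1]$,
$$|H[v,v]-g_{Z,V}|\le C(\|v\|^2-k_V). \tag{12}$$
Moreover,
$$\mathbb E(\|v\|^2-k_V)\le\delta\,\mathbb E\|v\|^4+(\mathbb E\|v\|^4)^{1/2}\,\mathbb P(y<\delta^2)^{1/2}\le C\delta.$$

For $m\ge Cn/\delta^2$, the standard Gaussian covariance bound gives $\|\frac1m\sum_ia_ia_i^*-\nu I\|_{\rm op}\le\delta$ with probability at least $1-2e^{-c\delta^2m}$. This proves (a). On this event, (4) shows that the sample means and expectations of $g_{Z,V}$ and $k_V$ are $C\delta^{-3}$-Lipschitz in $(Z,V)$.

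Take a $\delta^4$-net of $\{\|Z\|\le R,\ \|V\|=1\}$ with at most $(CR/\delta^4)^{2\nu nr}$ points. At each point, Hoeffding's inequality bounds the probability of a deviation larger than $\delta$ by $4e^{-c\delta^4m}$. Suppose $m\ge C\delta^{-4}\log(R/\delta)\,n$. Then, with probability at least $1-e^{-c\delta^4m}$, both sample means are uniformly within $C\delta$ of their expectations.

It follows that the sample mean of $\|v\|^2-k_V$ is at most $C\delta$. By (12), $\|\nabla^2L-\nabla^2F\|\le C\delta$ on the ball. Take $\delta=c\epsilon$. The other bounds in (c) follow by integration, because both losses and their gradients vanish at $0$.

For (b), run the same argument with $R=1$ and a small constant $\delta$. The sample mean of $k_V$ is then at least $1/2$ for every unit $V$. Now use $y\|v\|\ge\delta^{5/2}k_V$. ∎

## Appendix D. Proofs for random initialization

### D.1 Proof of Proposition 7

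On the signal line, $F(\alpha x)=\nu\ell(|\alpha|)$. Its only critical points have $|\alpha|\in\{0,1\}$.

Off this line, a change of global phase lets us write $z=\alpha x+be$ with $\alpha\ge0$ and $b>0$. The density of $(f,u)=(z^*a,x^*a)$ is a constant times
$$b^{-\nu}\exp\Big(-\frac{|f|^2-2\alpha\langle f,u\rangle+\|z\|^2|u|^2}{2b^2}\Big).$$
Substitute $|u|=y$, $|f|=ty$ and $\langle f,u\rangle=sty^2$, and integrate over $y$. With $A=t^2+\|z\|^2$ and $B=2\alpha t$, we get
$$\langle\nabla F,z\rangle=C_\nu b^{\nu+2}\int_0^\infty\phi(t)\,t^{\nu+1}\,\mathbb E_s\big[(A-Bs)^{-\nu-1}\big]\,dt,$$
$$\langle\nabla F,x\rangle=C_\nu b^{\nu+2}\int_0^\infty\phi(t)\,t^{\nu}\,\mathbb E_s\big[s(A-Bs)^{-\nu-1}\big]\,dt.$$
Here $C_\nu>0$, and $s$ is the real part of a uniform unit scalar in $\mathbb K$. The two averages equal, respectively,
$$\frac{\nu A^2+B^2}{\nu(A^2-B^2)^{(\nu+3)/2}}\qquad\text{and}\qquad\frac{(\nu+1)AB}{\nu(A^2-B^2)^{(\nu+3)/2}}.$$
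For $\nu=1$ this is direct. For $\nu=2$, differentiate $\mathbb E_s(A-Bs)^{-1}=(A^2-B^2)^{-1/2}$ twice.

Suppose $\alpha>0$. Both kernels multiplying $\phi$ are then positive, and their ratio
$$\varrho(t)=\frac{\nu A+B^2/A}{2\alpha(\nu+1)}$$
is strictly increasing in $t$. Thus $\phi(t)(\varrho(t)-\varrho(1))>0$ for $t\ne0,1$. It follows that $\langle\nabla F,z-\varrho(1)x\rangle>0$, so $z$ is not critical.

For $\alpha=0$, the first formula becomes
$$h'(b)=C_\nu\Big(\frac b{1+b^2}\Big)^{\nu+1}J(b),\qquad J(b)=\int_0^\infty\phi(t)\Big(\frac{t(1+b^2)}{t^2+b^2}\Big)^{\nu+1}dt.$$
The derivative in $b$ of $(1+b^2)/(t^2+b^2)$ has the sign of $t-1$. Hence $J'>0$. Since $\phi(t)\le-ct$ near $0$, monotone convergence gives $J(0+)=-\infty$. By (2), $h'(b)>0$ for large $b$. So $h'$ has exactly one positive zero $b_*$, and $h''(b_*)>0$.

The function $F$ depends only on $|x^*z|$ and $\|z_\perp\|$. Thus, whenever $x^*z=0$, its Hessian acts as a scalar on $\mathbb Kx$ and as the Hessian of $h(\|\cdot\|)$ on $x^\perp$. On $\mathcal S$, its trace vanishes by (9). This proves the proposition with $\lambda=h''(b_*)/\nu$. ∎

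### D.2 Proof of Theorem 8

Since $F$ is a fixed function of $(|x^*z|,\|z_\perp\|)$, the constants obtained below by compactness do not depend on $n$. Put
$$\Omega=\{z:|x^*z|\le\epsilon,\ 1/4\le\|z_\perp\|\le4\},$$
where $\epsilon$ will be chosen last. Proposition 5(a) gives $\hat s^2\in[1/2,3/2]$. Hence $z_0\in\Omega$ with probability at least $1-Ce^{-cn}$.

Because $\mu\le1/(2\Lambda)$,
$$L(z_{k+1})\le L(z_k)-\tfrac12\|\nabla L(z_k)\|\,\|z_{k+1}-z_k\|. \tag{13}$$
Also $c\|z\|^2-C\le L(z)\le\Lambda\|z\|^2/2$. All orbits from $\Omega$ therefore stay in a ball of constant radius. We work on the events of Theorem 6 and of Proposition 5 for this ball and this $\epsilon$.

Let $\mathcal N_\delta$ be the closed $\delta$-neighborhood of $\mathcal S$, and put $F_*=h(b_*)<0$. Choose constants in the following order.

- Choose $\delta$ so that $\mathcal N_\delta\setminus\mathcal S$ contains no critical point of $F$, and $\nabla^2F$ varies by at most $\lambda/20$ over distances $4\delta$.
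- Choose $g_0>0$ so that $\|\nabla F\|\ge2g_0$ on $\mathcal N_\delta\setminus\mathcal N_{\delta/2}$. Put $\gamma=g_0\delta/16$.
- Choose $\delta'\le\delta/2$ so that $F\le F_*+\gamma/4$ on $\mathcal N_{\delta'}$.

*Step 1: approaching $\mathcal S$.* Gradient descent on $F$ preserves each ray in $x^\perp$, where it acts by the increasing map $b\mapsto b-\mu h'(b)$. By Proposition 7, a constant number $k_0$ of steps takes all of $[1/4,4]$ to within $\delta'/2$ of $b_*$. The Jacobian of these steps maps $x$ to $\vartheta x$, where $\vartheta\ge2^{-k_0}$.

Compare the orbit of $L$ from $z_0\in\Omega$ with the orbit of $F$ from $(z_0)_\perp$. By Propositions 4 and 5, the orbits and their Jacobians are uniformly close for $k_0$ steps when $\epsilon$ is small. We may thus assume that $z_{k_0}\in\mathcal N_{\delta'}$ and that the Jacobians differ by at most $2^{-k_0}/3$.

Take two initial points $z_0,\ z_0+sx\in\Omega$ with $s$ real, and let $v_k$ be the difference of their orbits. Integrating the Jacobian along the segment between them gives
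$$\|(v_{k_0})_\perp\|\le|x^*v_{k_0}|,\qquad |x^*v_{k_0}|\ge c|s|.$$

*Step 2: escaping.* Suppose both orbits are in $\mathcal N_\delta$ at time $k$, and that $\|(v_k)_\perp\|\le|x^*v_k|$. Then $|x^*v_k|\le2\delta$ and $\|v_k\|\le3\delta$. The segment joining the two iterates lies within $4\delta$ of some $\bar z\in\mathcal S$. For $\epsilon\le\lambda/20$, it follows that
$$\|v_{k+1}-(I-\mu\nabla^2F(\bar z))v_k\|\le\frac{\mu\lambda}{10}\|v_k\|\le\frac{\mu\lambda}7|x^*v_k|.$$
Proposition 7 now gives
$$|x^*v_{k+1}|\ge(1+6\mu\lambda/7)|x^*v_k|,\qquad \|(v_{k+1})_\perp\|\le(1+\mu\lambda/7)|x^*v_k|.$$
By induction, if both orbits stay in $\mathcal N_\delta$ from time $k_0$ to time $k_0+j$, then $|s|\le Ce^{-cj}$.

The initial points in $\Omega$ that stay this long therefore meet each real line parallel to $x$ in a set of diameter at most $Ce^{-cj}$. Given the data and the other coordinates, $\langle x,z_0\rangle$ has density at most $C\sqrt n$. The probability of these initial points is at most $C\sqrt n\,e^{-cj}$. This is at most $\zeta$ for $j\ge C\log(n/\zeta)$.

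*Step 3: converging.* For small $\epsilon$, a step starting in $\mathcal N_{\delta/2}$ has length at most $3\delta/8$. Before leaving $\mathcal N_\delta$, the orbit thus travels at least $\delta/8$ in steps that start in $\mathcal N_\delta\setminus\mathcal N_{\delta/2}$. There $\|\nabla L\|\ge g_0$, so (13) shows that $L$ drops by at least $\gamma$.

Take $\epsilon$ so small that $|L-F|\le\gamma/8$. After the escape, we then have $F(z_k)\le F_*-\gamma/2$ forever. By Proposition 7, the only critical points of $F$ in this sublevel set are the solutions. For small $\epsilon$, it follows that $\|\nabla L(z_k)\|\ge c$ as long as $\operatorname{dist}(z_k,x)\ge\rho$. By (13), the orbit comes within $\rho$ of a solution after at most $C$ further steps. The contraction (5) completes the proof. ∎

## Appendix E. Proof of Proposition 2

(a) Suppose $\psi(t_0)>0$ with $t_0<1$. By (A3), $\ell$ attains its minimum over $[0,t_0]$ at an interior point $s$. If instead $\psi(t_0)<0$ with $t_0>1$, use the interval $[t_0,\infty)$. At $Z=sX$, every ratio equals $s$, so every term of (1) is locally minimized.

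(b) Let $\psi$ be a RAF profile. Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that

- $\chi_1=1$ on $[0,1/2]$ and $\chi_1=0$ on $[1,\infty)$;
- $\chi_2=0$ on $[0,1]$ and $\chi_2=1$ on $[2,\infty)$.

For every $\tau>0$, the profiles $\psi_j=(\chi_j+\tau)\psi$ are admissible.

First take $\tau=0$. Write the expected loss as $F(\alpha,b)$, and put $h(b)=F(0,b)$. We have $h'(0)=0$, $h''(0)=\psi'(0)\mathbb P(y\le1)<0$, and $h(b)\to\infty$. Hence the minimizers of $h$ form a nonempty compact set $E\subset(0,\infty)$.

At $\alpha=0$, the variables $f$ and $y$ are independent. Integration by parts gives
$$k(y):=\mathbb E[H\mid y]=b^{-2}\,\mathbb E[\phi f^2\mid y],$$
where $\phi$ belongs to the profile selected by $y$. This is negative for $y\le1$ and positive for $y>1$. For $b\in E$, we have $\mathbb Ek(y)=h'(b)/b=0$. Therefore
$$F_{\alpha\alpha}(0,b)=\mathbb E[y^2k(y)]=\mathbb E[(y^2-1)k(y)]>0.$$

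Let $E_\delta$ be the closed $\delta$-neighborhood of $E$. For small $\delta$, the set $Q=[-\delta,\delta]\times E_\delta$ lies in $\{b>0\}$, and $F_{\alpha\alpha}>0$ on $Q$. Since $F$ is even in $\alpha$, its minimum on $\partial Q$ strictly exceeds its minimum on $Q$.

This gap persists for small $\tau>0$. It also persists for the sample loss when $m\ge Cn$, because the proof of Proposition 5(c) uses only (4) and the vanishing of the loss and its gradient at $0$. The sample loss therefore attains its minimum over $\{z:(x^Tz,\|z_\perp\|)\in Q\}$ at an interior point. That point is a local minimizer off the signal line. ∎
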